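\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Backlog Exponent of Amplify-and-Forward Cooperative Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source reaches a destination through $N\ge2$ half-duplex amplify-and-forward relays, which buffer their received signals and forward each of them once. The fading is i.i.d.\ over blocks and is observed causally. Back-pressure is known to be throughput optimal when there are finitely many fading states. We allow any fading law with finite mean power gains, and we bound the backlog when i.i.d.\ arrivals of finite variance have a rate $\epsilon$ below the boundary of the stability region. A single algorithm, given neither the fading law nor the arrival rate, keeps the long-run mean backlog at $O(\epsilon^{-(N+1)/2})$. For a class of continuous laws with independent hops, which includes Rayleigh and Rician fading, every stabilizing causal policy needs a backlog of this order. Thus the optimal backlog of the four-node network with independent Rayleigh links is $\Theta(\epsilon^{-3/2})$, although $O(1/\epsilon)$ suffices for each fixed finite-state law.
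\end{abstract}

\section{Introduction}

An amplify-and-forward (AF) relay needs no decoder, and several such relays can combine their signals coherently at a destination. Buffers make the scheme more useful under fading, since a signal received in one block can wait for a suitable second-hop channel. The extra throughput is paid for in memory and in delay. It is therefore important to know both which arrival rates can be supported and how much must be stored to support them.

Back-pressure scheduling was introduced for packet networks in \cite{TE92} and extended to decode-and-forward cooperation in \cite{YB07}. Jose, Ying and Vishwanath \cite{JYV09} found the stability region of the two-relay AF network with a finite fading alphabet. They proved that a back-pressure rule, with one virtual queue per fading state, attains it without knowing the fading law. The strongest extension known to us is that of Jose and Vishwanath \cite{JV10}. It allows many relays, many destinations and general forwarding schemes, and keeps one virtual queue per code and first-hop state, both taken from finite sets. Neither paper gives a backlog bound that is uniform in the alphabet, or a lower bound on the backlog. For the diamond network, a throughput--delay tradeoff is studied in \cite{WFL09}, but the buffers there hold decoded data. Continuous types have been treated by discretization in multiresource job scheduling \cite{YKG26}, and dimension-dependent losses are known in dynamic matching \cite{K21,CKKZ26}.

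Three features make the backlog of an AF network a separate problem:
\begin{enumerate}
\item A stored signal retains the first-hop gains under which it was received. With continuous fading, no two stored signals have the same type.
\item The source fixes the code rate before the second-hop gains are known. A slightly worse channel cannot carry the signal at all, and a better one brings no extra data.
\item Direct discretization is expensive. Rounding bounded gains and rates to accuracy $\epsilon$ creates order $\epsilon^{-2N}$ virtual queues in the architecture of \cite{JYV09}, and order $\epsilon^{-(N+1)}$ in that of \cite{JV10}.
\end{enumerate}

We study one destination and $N\ge2$ relays, with i.i.d.\ block fading and i.i.d.\ arrivals of finite variance. Let $\epsilon>0$ be the gap between the arrival rate and the boundary of the stability region. Our contributions are the following:
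\begin{enumerate}
\item We give an algorithm that needs no prior statistics and is throughput optimal for every fading law with finite mean power gains. Its long-run mean backlog is $O(\min\{\epsilon^{-(N+1)/2},m/\epsilon\})$, where $m\le\infty$ is the number of fading states. The constant depends on the fading law only through its second moment.
\item For independent hops with regular densities, such as Rayleigh or Rician ones, we prove that every stabilizing causal AF policy has backlog $\Omega(\epsilon^{-(N+1)/2})$, even if it knows all the statistics. The two bounds then agree up to a constant factor.
\end{enumerate}

Several tools come from earlier work. We label pairs of fading states by Minty's change of variables \cite{M62}, which was applied to optimal transport in \cite{MPW12,CPT22}. The use of nested dyadic cells, and the volume count in the converse, are adapted from Kanoria's work on spatial matching \cite{K21}. A potential summed over dyadic scales also appears in \cite{K26}. Placeholders and empirically learned dual variables are known devices in network control \cite{HN11,HLH14}.

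Section \ref{sec:model} describes the network. Section \ref{sec:rate} treats the AF rate and the throughput limit. Section \ref{sec:main} contains the algorithm and the two theorems, and Section \ref{sec:conclude} concludes. Proofs are collected in the Appendix.

\section{System Model}
\label{sec:model}

The network has a source $s$, relays $n=1,\dots,N$ with $N\ge2$, and a destination $d$ that cannot hear the source. In each block, or slot, $t=1,2,\dots$, either the source transmits, or the relays transmit together, or the network idles. The fading state is a vector of amplitudes $f=(h,g)\in\Omega=\R_+^N\times\R_+^N$. The two hops are
\[
y_n=h_nx_s+w_n,\qquad y_d=\sum_{n=1}^N g_nx_n+w_d,
\]
with independent unit-variance Gaussian noises. Every node has a unit power constraint in each block, the actual power being absorbed into the amplitudes. For $N=2$ this is the channel of \cite{JYV09}. We work under three assumptions.
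\begin{enumerate}
\item[(1)] Assumption 1: The states $F[t]=(H[t],G[t])$ are i.i.d.\ with a law $\pi$ such that $\mu(\pi):=1+\E|F[t]|^2<\infty$. The links may be dependent.
\item[(2)] Assumption 2: The arrivals $A[t]\ge0$ at the source are i.i.d.\ and independent of the fading. They have mean $\lambda$ and a finite second moment. The network starts empty.
\item[(3)] Assumption 3: A central controller, which may randomize, sees the present and the past but not the future. Each received signal is forwarded at most once, in a slot of its own.
\end{enumerate}

Data is measured in nats. Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and $\CC(x)=\frac12\ln(1+x)$.

\section{Amplify-and-Forward Rate and Throughput Limit}
\label{sec:rate}

Suppose that a signal is received under gains $h$ and forwarded under gains $g$. With every node at full power, the AF rate is
\begin{equation}
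\label{eq:r0}
r_0(h,g)=\CC\left(\frac{\ip{h}{a}^2}{1+|a|^2}\right),\qquad a_n=\frac{g_n}{\sqrt{1+h_n^2}}.
\end{equation}
Lowering the power of a relay amounts to lowering its gain $g_n$. The best rate is therefore
\begin{equation}
\label{eq:r}
r(h,g)=\max_{0\le\tilde g\le g}r_0(h,\tilde g).
\end{equation}

\begin{lemma}
\label{lem:rate}
The function $r$ is nondecreasing in every coordinate and $N$-Lipschitz in each of $h$ and $g$. It satisfies
\begin{equation}
\label{eq:rbounds}
r(h,g)\le\CC(N|g|^2),\qquad r(h,g)\le\CC\left(\frac{|h|^2|g|^2}{1+|g|^2}\right).
\end{equation}
For every $(h,g)$ there is a vector $p=p(h,g)$ with $|p|\le N$ such that
\begin{equation}
\label{eq:semi}
r(h,g')\ge r(h,g)+\ip{p}{g'-g}-\tfrac{N+2}{2}|g'-g|^2\qquad\text{for all }g'\ge0.
\end{equation}
\end{lemma}

\begin{remark}
By monotonicity in $h$, the source gains nothing by lowering its power. Hence, for $N=2$, (\ref{eq:r}) is the power-optimized rate used in \cite{JYV09}.
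\end{remark}

A transmission of the source creates a real-valued \emph{packet} $(h,\rho)$ at the relays, where $h$ is the current first-hop state and $\rho$ is the amount of data encoded. The packet can be forwarded in a later slot $t$ if and only if $\rho\le r(h,G[t])$. Let $M[t]$ be the number of packets stored at the start of slot $t$. Let $B[t]$ be the amount of undelivered data at that time, in the source queue $Q_s[t]$ and in these packets. Put
\[
\bar B=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E B[t],\qquad
\bar M=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E M[t].
\]
A policy is \emph{stabilizing} if $\bar B+\bar M<\infty$. The quantity $\bar M$ measures relay memory, and $\bar B/\lambda$ is the usual measure of delay given by Little's law.

A \emph{plan} for $\pi$ is a nonnegative measure $\gamma$ on $\Omega\times\Omega$ whose marginals satisfy $\gamma_1+\gamma_2\le\pi$. It records how often a first hop in state $f=(h,g)$ is paired with a second hop in state $f'=(h',g')$. Define
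\begin{equation}
\label{eq:cap}
r^*(\pi)=\sup_\gamma\int r(h,g')\,d\gamma(f,f').
\end{equation}
For $N=2$ and a finite alphabet, this is the linear program of \cite{JYV09} written in terms of pairs of states.

For $\delta\in\{2^{-1},2^{-2},\dots\}$, let $[f]_\delta$ be obtained by replacing each coordinate $x$ of $f$ with $\min\{\delta\lfloor x/\delta\rfloor,1/\delta\}$. The law $\pi_\delta$ of $[F]_\delta$ has finite support.

\begin{lemma}
\label{lem:dual}
\begin{enumerate}
\item[(a)] $r^*(\pi)-2N^2\delta\mu(\pi)\le r^*(\pi_\delta)\le r^*(\pi)\le\mu(\pi)$.
\item[(b)] There are nondecreasing Lipschitz functions $\varphi,\psi\ge0$ on $\R_+^N$, vanishing at $0$, such that
\begin{equation}
\label{eq:dual}
\varphi(h)=\sup_g\,[r(h,g)-\psi(g)],\qquad \E\max\{\varphi(H),\psi(G)\}=r^*(\pi).
\end{equation}
\item[(c)] No policy is stabilizing if $\lambda>r^*(\pi)$.
\end{enumerate}
\end{lemma}

One can read $\varphi$ and $\psi$ as the prices of a slot used on the first and on the second hop. Both lemmas are proved in the Appendix.

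\section{Throughput Optimal Algorithm and Backlog Analysis}
\label{sec:main}

We first build a queue architecture for a given accuracy $\delta$ and a given law $\nu$ on the quantized states. The final algorithm chooses both from its observations.

Let $\nu$ have at most $m$ atoms. Take a basic optimal solution $\gamma$ of the linear program (\ref{eq:cap}) for $\nu$. It gives positive mass $\gamma_e$ to at most $m$ pairs $e=(f,f')$, and only these pairs are considered below. Take also an optimal dual solution $u\ge0$. It satisfies $u(f)+u(f')\ge r(h,g')$ for all atoms $f,f'$, with equality on these pairs. For $e=(f,f')$ put
\[
h_e=h,\quad g_e=g',\quad u_e=u(f),\quad v_e=u(f'),\quad z_e=p(h_e,g_e)+(N+3)g_e.
\]
We call $z_e\in\R^N$ the \emph{label} of $e$. Pairs with close labels can exchange their second hops at a quadratic cost.

\begin{lemma}
\label{lem:minty}
For any two pairs $e,e'$,
\[
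r(h_e,g_{e'})\ge u_e+v_{e'}-\tfrac14|z_e-z_{e'}|^2,\qquad |v_e-v_{e'}|\le N|z_e-z_{e'}|.
\]
\end{lemma}

For $i\in\mathbb Z^N$ let $R_i=3+|i|$ and $\ell_i=2N\ln R_i$. The unit cube $i+[0,1)^N$ is \emph{active} if it contains a label and $\delta R_i^2\le\ell_i$. Each active cube is organized as follows.

Let $J=J_i$ be the least integer $J\ge0$ with $\ell_i4^{-J}\le\delta R_i^2$. For $0\le j\le J$, a \emph{cell} of depth $j$ is a half-open dyadic subcube of side $2^{-j}$ that contains a label. Put $w_j(e)=4^{-j}\lfloor4^jv_e\rfloor$. A cell $D$ of depth $j$ has one virtual queue $(D,w)$ for each distinct value $w$ in $\{w_j(e):z_e\in D\}$. Let $n_j$ be the total number of queues of depth $j$ in the cube, and set
\begin{equation}
\label{eq:L}
\Gamma=\sum_{j=0}^J2^{-j}\sqrt{n_j},\qquad L_j=\left\lceil\frac{4^J\,\Gamma}{2^j\sqrt{n_j}}\right\rceil.
\end{equation}
Each cell has a counter $X_D$, initially zero. Each queue of depth $j$ starts with $2(2^N+1)L_j$ placeholders. These count towards its length but hold no signal.

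\medskip
\noindent{\bf Nested-queue algorithm $\mathcal A(\nu,\delta)$:} In slot $t$, let $f=[F[t]]_\delta$, and idle if $\nu(f)=0$. Otherwise proceed as follows.
\begin{enumerate}
\item Draw at most one mark $(e,\sigma)$. For each pair $e$ with first entry $f$, the mark $(e,+1)$ has probability $\gamma_e/\nu(f)$. For each pair $e$ with second entry $f$, the mark $(e,-1)$ has probability $\gamma_e/\nu(f)$. Idle if no mark is drawn or if $z_e$ lies in no active cube.
\item Let $D_0\supset\dots\supset D_J$ be the cells containing $z_e$. Let $j^*$ be the least $j$ with $\sigma X_{D_j}=L_j$, or $J+1$ if there is none. Idle if $j^*=0$. Otherwise add $\sigma$ to the counters of $D_0,\dots,D_{j^*-1}$, and let $D=D_{j^*-1}$.
\item If $\sigma=+1$, choose a shortest queue $(D,w)$ of $D$ and offer the rate
\[
\rho[t]=\big(u_e+w-N4^{-j^*}\big)^+.
\]
The source encodes $\min\{\rho[t],Q_s[t]+A[t]\}$ nats, and the packet joins this queue.
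\item If $\sigma=-1$, remove the head of the queue $(D,w_{j^*-1}(e))$. The relays forward it unless it is a placeholder.
\end{enumerate}
We set $\rho[t]=0$ whenever Step 3 is not executed. \hfill$\IEEEQED$

\begin{lemma}
\label{lem:core}
There is a constant $c_0\ge1$, depending only on $N$, such that the following hold with $S=c_0\min\{\delta^{-(N+1)/2},m/\delta\}$.
\begin{enumerate}
\item[(a)] Step 4 never meets an empty queue, and a packet removed there can be forwarded. For every stored packet there is an atom $f'$ of $\nu$ such that the packet can be forwarded whenever $[F[t]]_\delta=f'$.
\item[(b)] The number of stored packets plus the data in them never exceeds $S$.
\item[(c)] There is a function $\Psi$ of the counters and queue lengths, with $0\le\Psi\le S$, that has the following property. If $|\pi_\delta(f)-\nu(f)|\le\delta\nu(f)$ for all $f$, then $Y[t]=\rho[t]-(\Psi[t+1]-\Psi[t])$ satisfies
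\[
\E_tY[t]\ge r^*(\nu)-c_0\delta\mu(\nu),\qquad \E_tY[t]^2\le c_0\mu(\nu).
\]
Here $\E_t$ denotes expectation given everything before slot $t$.
\end{enumerate}
\end{lemma}

\noindent{\bf Adaptive amplify-and-forward algorithm:} Epoch $k$ consists of the slots $k^4\le t<(k+1)^4$. Idle in epoch $1$. At the start of epoch $k\ge2$, use all earlier slots to compute the empirical laws $\nu_\delta$ of $[F[t]]_\delta$ and the empirical mean $\hat\lambda$ of $\min\{A[t],k\}$. Select the largest $\delta\in\{2^{-1},\dots,2^{-k}\}$ with
\begin{equation}
\label{eq:test}
r^*(\nu_\delta)-\hat\lambda\ge(c_0+2)\,\delta\,\mu(\nu_\delta).
\end{equation}
In the slots of the epoch whose index is not a perfect square, run a fresh copy of $\mathcal A(\nu_\delta,\delta)$, or idle if no $\delta$ qualifies. In each square slot, consider the packets left over from earlier epochs that can be forwarded, and forward the newest one, if any. \hfill$\IEEEQED$

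\begin{theorem}
\label{thm:upper}
Let $N\ge2$ and let Assumptions 1--3 hold. Let $m\le\infty$ be the number of points in the support of $\pi$. If $\epsilon=r^*(\pi)-\lambda>0$, the adaptive algorithm achieves
\[
\bar B+\bar M\le C\min\left\{\epsilon^{-(N+1)/2},\ \frac m\epsilon\right\},
\]
where $C$ depends only on $N$ and on upper bounds for $\mu(\pi)$ and $\E A[t]^2$. In particular, $r^*(\pi)$ is the boundary of the stability region, and the algorithm is throughput optimal.
\end{theorem}

For the converse, call $\pi$ \emph{regular} if it meets two conditions. First, $H$ and $G$ are independent and have finite moments of all orders. Second, each has a continuous density on $(0,\infty)^N$ which, for some $\kappa\ge0$, is bounded below on every bounded set by a positive multiple of $\prod_nx_n^\kappa$. Independent Rayleigh, Rician or Nakagami links are regular, whatever their positive mean powers. Rayleigh or Rician links may also be correlated within a hop, provided that the underlying Gaussian covariance is nonsingular.

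\begin{theorem}
\label{thm:lower}
Let $N\ge2$, let Assumptions 1--3 hold, and let $\pi$ be regular. There are $c,\epsilon_0>0$, depending only on $\pi$, such that for $0<\epsilon=r^*(\pi)-\lambda\le\epsilon_0$ every stabilizing policy has
\[
\min\{\bar B,\bar M\}\ge c\,\epsilon^{-(N+1)/2}.
\]
No policy is stabilizing when $\lambda=r^*(\pi)$, so the stability region is exactly $[0,r^*(\pi))$.
\end{theorem}

\begin{IEEEproof}
See the Appendix for Lemmas \ref{lem:minty} and \ref{lem:core} and for both theorems.
\end{IEEEproof}

\begin{remark}
The exponent is also the best possible among bounds that hold uniformly over finite alphabets. Fix a regular $\pi$ and a small $\epsilon$, and choose $\delta$ with $2N^2\delta\mu(\pi)\le\epsilon$. Take a stabilizing policy for the finite law $\pi_\delta$ at $\lambda=r^*(\pi_\delta)-\epsilon$. Run on quantized gains, it is a policy for $\pi$ with the same backlog, and its gap lies in $[\epsilon,2\epsilon]$ by Lemma \ref{lem:dual}(a). Its backlog is thus at least $c(2\epsilon)^{-(N+1)/2}$, while $\mu(\pi_\delta)\le\mu(\pi)$.
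\end{remark}

The exponent has a simple informal explanation. A mismatch of size $x$ between the two hops costs order $x^2$, so a packet should be forwarded within distance $\sqrt\epsilon$ of its ideal second-hop state. Any excess of the channel rate over the committed rate is lost in full, which narrows one of the $N$ directions to width $\epsilon$. The acceptable states have volume of order $\epsilon^{(N-1)/2}\cdot\epsilon$, and the packet must wait for one of them. The finest queues of the algorithm use these two resolutions, one for $z_e$ and one for $v_e$. The coarser queues absorb the random imbalance between the hops.

\section{Conclusion}
\label{sec:conclude}

For a buffered AF network with $N\ge2$ relays and regular i.i.d.\ fading, the least achievable backlog has order $\epsilon^{-(N+1)/2}$. One algorithm attains this order without prior statistics, and its guarantee holds for every fading law with finite mean power gains. The guarantee concerns long-run averages, and we have not tried to shorten the learning transient. The leading constant, networks with several destinations, and fading with memory are not treated here.

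\appendix

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $N$.

\subsection{Proof of Lemma \ref{lem:rate}}

The bounds (\ref{eq:rbounds}) follow from $\ip ha\le\sum_ng_n\le\sqrt N|g|$, from $\ip ha\le|h||a|$, and from $|a|\le|g|$.

Put $\beta=\ip ha/(1+|a|^2)$ and $b=\beta a$. The signal-to-noise ratio in (\ref{eq:r0}) equals $\ip hb$, and $|b|^2\le\ip hb\le|h|^2$. Differentiation gives
\begin{equation}
\label{eq:partials}
\frac{\partial r_0}{\partial h_n}=\frac{b_n(1+h_nb_n)}{(1+h_n^2)(1+\ip hb)},\qquad
\frac{\partial r_0}{\partial g_n}=\frac{\beta\,(h_n-b_n)}{\sqrt{1+h_n^2}\,(1+\ip hb)}.
\end{equation}
The first derivative is nonnegative and at most $b_n/(1+b_n^2)+h_n/(1+h_n^2)\le1$. Hence $r_0$ and $r$ are nondecreasing and $N$-Lipschitz in $h$. Monotonicity of $r$ in $g$ is immediate from (\ref{eq:r}).

The function $\Lambda(x)=\CC(|x|^2)$ has gradient of norm at most $1/2$ and Hessian of norm at most $1$. For fixed $h$ we have $r_0=\Lambda(a,\ip ha)-\Lambda(a)$. The linear maps $g\mapsto(a,\ip ha)$ and $g\mapsto a$ have norms at most $\sqrt{N+1}$ and $1$. So $r_0(h,\cdot)$ has gradient of norm at most $N$ and Hessian of norm at most $N+2$. The same is true of $g\mapsto r_0(h,(\alpha_ng_n)_n)$ for each $\alpha\in[0,1]^N$, and $r(h,\cdot)$ is the maximum of these functions. This proves the Lipschitz bound in $g$. Taylor's theorem for a function that attains the maximum at $g$ gives (\ref{eq:semi}). \hfill$\IEEEQED$

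\subsection{Proof of Lemma \ref{lem:dual}}

(a) Quantization lowers a coordinate $x$ by at most $\delta+\delta x^2$, so $|f-[f]_\delta|\le2N\delta(1+|f|^2)$. Quantizing both entries of a plan for $\pi$ gives a plan for $\pi_\delta$. By Lemma \ref{lem:rate}, its value drops by at most $N\int|f-[f]_\delta|\,d(\gamma_1+\gamma_2)\le2N^2\delta\mu(\pi)$.

Conversely, take a plan for $\pi_\delta$ and spread each atom $(f,f')$ according to the product of the laws of $F$ given $[F]_\delta=f$ and given $[F]_\delta=f'$. The result is a plan for $\pi$, and its value is no smaller by monotonicity. The last inequality follows from $r(h,g')\le|h|^2/2$.

(b) Let $u^\delta\ge0$ be an optimal dual solution of the finite program for $\pi_\delta$, so that $\int u^\delta\,d\pi_\delta=r^*(\pi_\delta)$. With $f'$ ranging over the atoms of $\pi_\delta$, define
\[
\varphi_\delta(x)=\max_{f'}\big(r(x,g')-u^\delta(f')\big)^+,\qquad
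\psi_\delta(y)=\sup_x\,[r(x,y)-\varphi_\delta(x)].
\]
Both functions are nonnegative, nondecreasing and $N$-Lipschitz, and they vanish at $0$. They satisfy $\varphi_\delta(x)+\psi_\delta(y)\ge r(x,y)$. At every atom $f$, dual feasibility gives $\varphi_\delta(h)\le u^\delta(f)$, and the definition of $\varphi_\delta$ gives $\psi_\delta(g)\le u^\delta(f)$.

By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly, as $\delta\to0$, to a pair $\varphi,\psi$ with $\varphi(x)+\psi(y)\ge r(x,y)$. Dominated convergence and (a) give $\E\max\{\varphi(H),\psi(G)\}\le r^*(\pi)$. Replacing $\varphi$ with $\sup_g[r(\cdot,g)-\psi(g)]\le\varphi$ preserves these properties. Write $W(f)=\max\{\varphi(h),\psi(g)\}$. Every plan satisfies
\begin{equation}
\label{eq:weak}
\int r(h,g')\,d\gamma\le\int\big(\varphi(h)+\psi(g')\big)\,d\gamma\le\int W\,d(\gamma_1+\gamma_2)\le\int W\,d\pi,
\end{equation}
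which gives the reverse inequality.

(c) A packet created in slot $t$ and forwarded in slot $t'$ carries at most $W(F[t])+W(F[t'])$ nats, and no slot is used twice. So the data delivered by slot $T$ is at most $\sum_{t\le T}W(F[t])$. It follows that $\E B[T+1]\ge(\lambda-r^*(\pi))T$. \hfill$\IEEEQED$

\subsection{Proof of Lemma \ref{lem:minty}}

Write $p_e=p(h_e,g_e)$, $d=g_{e'}-g_e$ and $q=p_{e'}-p_e+(N+2)d$, so that $z_{e'}-z_e=q+d$. The slack $s(e,e')=u_e+v_{e'}-r(h_e,g_{e'})$ is nonnegative, and $s(e,e)=0$. Two applications of (\ref{eq:semi}) give
\[
s(e,e')+s(e',e)=r(h_e,g_e)-r(h_e,g_{e'})+r(h_{e'},g_{e'})-r(h_{e'},g_e)\le\ip qd\le\tfrac14|q+d|^2.
\]
This proves the first claim. It also shows that $\ip qd\ge0$, and hence $|d|\le|q+d|$. Finally, $v_e-v_{e'}\le r(h_e,g_e)-r(h_e,g_{e'})\le N|d|$, and the roles of $e$ and $e'$ can be exchanged. \hfill$\IEEEQED$

\subsection{Proof of Lemma \ref{lem:core}}

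If $z_e$ lies in the cube $i$, then $|g_e|\le R_i\lesssim1+|g_e|$. By (\ref{eq:rbounds}),
\begin{equation}
\label{eq:ell}
u_e+v_e=r(h_e,g_e)\le\ell_i,\qquad \max\{4,N\}\le\ell_i.
\end{equation}
Consider an active cube. The queue of a pair at depth $j+1$ determines its queue at depth $j$. Thus $n_j$ is nondecreasing and $L_j$ is nonincreasing in $j$. The number inside the ceiling in (\ref{eq:L}) is at least $4^{J-j}\ge1$, so rounding at most doubles it. Therefore
\begin{equation}
\label{eq:Lsums}
\sum_{j=0}^J\frac{4^{-j}}{L_j}\le4^{-J},\qquad \sum_{j=0}^Jn_jL_j\le2\cdot4^J\Gamma^2.
\end{equation}

(a) Step 2 keeps $|X_D|\le L_j$ for every cell $D$ of depth $j$. Fix such a cell and put $L'=(2^N+1)L_j$. Let $x_w$ be the length of the queue $(D,w)$ minus its initial length, where we formally allow negative lengths. An operation that changes $X_D$ is either executed in $D$ or also changes the counter of exactly one child of $D$. Hence
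\[
\Big|\sum_wx_w\Big|=\Big|X_D-\sum_{D'\text{ child of }D}X_{D'}\Big|\le L'.
\]
The sum $\sum_wx_w^+$ can increase only when a packet joins a shortest queue that has $x_w\ge0$. In that case all the $x_w$ are nonnegative, and the new sum is at most $L'$. So $\sum_wx_w^+\le L'$ at all times, and consequently $\sum_w(-x_w)^+\le2L'$. The initial length is $2L'$, so every length stays in $[0,3L']$. In particular no removal meets an empty queue.

Let a packet join $(D,w)$ under the mark $(e,+1)$. Let $e'$ be any pair with $z_{e'}\in D$ and $w_j(e')=w$; at least one exists. Then $v_{e'}\ge w$ and $|z_e-z_{e'}|^2\le N4^{-j}$. Lemma \ref{lem:minty} gives
\[
r(h_e,g_{e'})\ge\big(u_e+w-N4^{-j-1}\big)^+,
\]
and the right side is the offered rate. The true gains dominate the quantized ones. So the packet can be forwarded whenever the quantized state is the second entry of $e'$. This covers every slot in which Step 4 selects its queue.

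(b) Let $m_i$ be the number of pairs with labels in the cube $i$. By Lemma \ref{lem:minty}, the values $v_e$ in a cell of depth $j$ lie in an interval of length $N^{3/2}2^{-j}$. The cell therefore has at most $2+N^{3/2}2^j$ queues, and $n_j\lesssim\min\{2^{j(N+1)},m_i\}$. Since $N\ge2$, summing geometric series gives $\Gamma^2\lesssim\min\{2^{J(N-1)},m_i\}$. The choice of $J$ and the activity of the cube give $4^J\le4\ell_i/(\delta R_i^2)$. By (\ref{eq:Lsums}),
\[
\ell_i\sum_jn_jL_j\lesssim\min\left\{\delta^{-(N+1)/2}\,\frac{\ell_i^{(N+3)/2}}{R_i^{N+1}},\ \frac{m_i}{\delta}\,\frac{\ell_i^2}{R_i^2}\right\}.
\]
The series $\sum_{i\in\mathbb Z^N}\ell_i^{(N+3)/2}R_i^{-N-1}$ converges, $\ell_i\lesssim R_i$, and $\sum_im_i\le m$. Thus
\begin{equation}
\label{eq:stock}
\sum_{i\text{ active}}\ell_i\sum_jn_jL_j\lesssim\min\{\delta^{-(N+1)/2},m/\delta\}.
\end{equation}
By (\ref{eq:ell}), every queue of the cube $i$ has $0\le w\le\ell_i$, and its packets carry at most $2\ell_i$ nats each. Together with the length bound in (a), this proves (b).

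(c) Let $Q_{D,w}$ be the length of $(D,w)$, including placeholders. With $i$ and $j$ denoting the cube and the depth of $D$, define
\[
\Psi=\Psi_1+\Psi_2,\qquad \Psi_1=\sum_{(D,w)}w\,Q_{D,w},\qquad \Psi_2=\sum_D\ell_i4^{-j}\frac{X_D^2}{L_j}.
\]
By (\ref{eq:stock}), $0\le\Psi\le S$ if $c_0$ is large enough.

Suppose that the mark $(e,\sigma)$ is drawn and that $z_e$ lies in the active cube $i$. Write $u_e^\sigma=u_e$ if $\sigma=+1$, and $u_e^\sigma=v_e$ if $\sigma=-1$. Let $\Delta$ denote the change during the slot. We claim that
\begin{equation}
\label{eq:psi1}
\rho[t]-\Delta\Psi_1\ge u_e^\sigma-\ell_i4^{-j^*}.
\end{equation}
The left side is $0$ if $j^*=0$. It is at least $u_e-N4^{-j^*}$ in Step 3, and it equals $w_{j^*-1}(e)\ge v_e-4\cdot4^{-j^*}$ in Step 4. In each case (\ref{eq:ell}) gives (\ref{eq:psi1}).

Put $x_j=\sigma X_{D_j}/L_j\in[-1,1]$, evaluated before the update. By (\ref{eq:Lsums}),
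\begin{equation}
\label{eq:psi2}
\Delta\Psi_2=\ell_i\sum_{j<j^*}4^{-j}\Big(2x_j+\frac1{L_j}\Big)\le2\ell_i\sum_{j<j^*}4^{-j}x_j+\ell_i4^{-J}.
\end{equation}
We also have
\begin{equation}
\label{eq:block}
4^{-j^*}\le2\sum_{j=j^*}^J4^{-j}x_j+4^{-J}.
\end{equation}
This is clear if $j^*=J+1$. Otherwise $x_{j^*}=1$, and the sum is at least $4^{-j^*}(1-1/3)$.

Let $\theta_e=2\ell_i\sum_{j=0}^J4^{-j}X_{D_j}/L_j$, which does not depend on $\sigma$. Combining (\ref{eq:psi1})--(\ref{eq:block}) with $\ell_i4^{-J}\le\delta R_i^2$ gives
\begin{equation}
\label{eq:Y}
Y[t]\ge u_e^\sigma-\sigma\theta_e-2\delta R_i^2.
\end{equation}
If the cube of $z_e$ is inactive, then $Y[t]=0$ and $u_e^\sigma\le\ell_i<\delta R_i^2$, so (\ref{eq:Y}) holds with $\theta_e=0$. In both cases $|Y[t]|\lesssim\ell_i\lesssim R_i$. If no mark is drawn, then $Y[t]=0$.

Suppose first that the quantized state has law $\nu$. Each of the marks $(e,+1)$ and $(e,-1)$ then has probability $\gamma_e$, so the terms $\sigma\theta_e$ cancel in expectation. Moreover,
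\[
\sum_e\gamma_e(u_e+v_e)=r^*(\nu),\qquad \sum_e\gamma_e(1+|g_e|^2)\le\mu(\nu).
\]
Hence $r^*(\nu)-\E_tY[t]\lesssim\delta\mu(\nu)$ and $\E_t|Y[t]|+\E_tY[t]^2\lesssim\mu(\nu)$. Passing from $\nu$ to $\pi_\delta$ multiplies the probability of each mark by a factor in $[1-\delta,1+\delta]$. This changes the mean by at most $\delta\,\E_t|Y[t]|$ and at most doubles the second moment. Enlarging $c_0$ proves (c). \hfill$\IEEEQED$

\subsection{Proof of Theorem \ref{thm:upper}}

Write $\mu=\mu(\pi)$ and $c_1=2N^2+2c_0+6$. Let $\delta_0$ be the largest power of two not exceeding $\epsilon/(c_1\mu)$. Since $\epsilon\le\mu$, we have $\delta_0\le1/2$. Put $S=c_0\min\{\delta_0^{-(N+1)/2},m/\delta_0\}$.

\emph{Good epochs.} Call epoch $k\ge2$ \emph{good} if $2^{-k}\le\delta_0$, if $|\hat\lambda-\lambda|\le\delta_0$, and if
\[
|\pi_\delta(f)-\nu_\delta(f)|\le\delta_0\nu_\delta(f)\qquad\text{for all $f$ and all dyadic }\delta\in[\delta_0,1/2].
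\]
Goodness is determined at the start of the epoch. It involves a fixed finite set of empirical frequencies, and a mean of $k^4-1$ independent variables in $[0,k]$ whose expectation tends to $\lambda$. By Hoeffding's inequality, epoch $k$ fails to be good with probability $O(e^{-ck^2})$ for some $c>0$. The constants in this and the later tail bounds may depend on all the parameters; they do not enter the final bound.

In a good epoch, Lemma \ref{lem:dual}(a) gives
\[
r^*(\nu_{\delta_0})\ge\frac{r^*(\pi_{\delta_0})}{1+\delta_0}\ge r^*(\pi)-(2N^2+1)\delta_0\mu.
\]
Also $\mu(\nu_\delta)\le2\mu$ for $\delta\ge\delta_0$. Hence $r^*(\nu_{\delta_0})-\hat\lambda\ge\epsilon-(2N^2+2)\delta_0\mu\ge2(c_0+2)\delta_0\mu$, and $\delta_0$ passes the test (\ref{eq:test}). The selected $\delta$ is therefore at least $\delta_0$, and Lemma \ref{lem:core} applies with the present value of $S$. By (\ref{eq:test}), every nonsquare slot of a good epoch has
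\begin{equation}
\label{eq:margin}
\E_tY[t]\ge\hat\lambda+2\delta\ge\lambda+\delta_0,\qquad \E_tY[t]^2\le2c_0\mu.
\end{equation}

\emph{The relay buffers.} Let $p_{\min}>0$ be the least mass of an atom of any $\pi_\delta$ with $\delta\ge\delta_0$. A good epoch $k$ leaves at most $S$ packets, and they have priority in the $2k+3$ square slots of epoch $k+1$. By Lemma \ref{lem:core}(a), as long as one of them remains, each such slot removes one with conditional probability at least $p_{\min}$. So they are all gone before the last square slot of epoch $k+1$, except with probability at most $\PP(\mathrm{Bin}(2k+2,p_{\min})<S)$.

Call an epoch \emph{exceptional} if it is not good or if its packets are not cleared in this way. This has probability exponentially small in $k$. Let $\tau$ be the first slot that comes after all exceptional epochs and is at least $t_0$, where the deterministic number $t_0$ is fixed below. Then $\PP(\tau>t)=O(e^{-ct^{1/4}})$ for some $c>0$. Thus $\E\tau<\infty$. By the Cauchy--Schwarz inequality, $V=\sum_{t<\tau}A[t]$ satisfies
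\[
\E V\le\sum_t\big(\E A[t]^2\,\PP(\tau>t)\big)^{1/2}<\infty.
\]

The exceptional epochs create at most $\tau$ packets, which hold at most $V$ nats. Almost surely all of these are eventually forwarded. Indeed, in every sufficiently late epoch they are the only leftover packets at the last square slot. Almost surely, every observed quantized state is an atom of the corresponding $\pi_\delta$, and every such atom occurs in infinitely many of these last square slots. Lemma \ref{lem:core}(a) then shows that removals continue until no such packet remains. By dominated convergence, these packets contribute nothing to $\bar B$ or $\bar M$.

Every other stored packet comes from a good epoch that is the current or the previous one. The number of these packets plus the data in them is at most $2S$.

\emph{The source queue.} We have $Q_s[t+1]=(Q_s[t]+A[t]-\rho[t])^+$. Define $\xi[t]=A[t]-Y[t]+\delta_0/2$ in the nonsquare slots of good epochs, and $\xi[t]=A[t]-\lambda-\delta_0/2$ in all other slots. By (\ref{eq:margin}), $\E_t\xi[t]\le-\delta_0/2$ and $\E_t\xi[t]^2\le C_1$, where $C_1\lesssim\mu+\E A[t]^2$.

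Let $Z[1]=0$ and $Z[t+1]=(Z[t]+\xi[t])^+$. Then $\E Z[t+1]^2\le\E Z[t]^2-\delta_0\E Z[t]+C_1$. Summing over $t$ gives
\begin{equation}
\label{eq:Z}
\frac1T\sum_{t=1}^T\E Z[t]\le\frac{C_1}{\delta_0}.
\end{equation}

Let $\tau\le t'\le t$. Suppose that the interval $[t',t)$ contains $k_1$ squares and meets $k_2$ epochs. The increments of $\Psi$ telescope within each epoch, and the sum of $\xi$ over the interval is at most $Z[t]$. Hence
\[
\sum_{l=t'}^{t-1}(A[l]-\rho[l])\le Z[t]-\frac{\delta_0}2(t-t')+(\lambda+1)k_1+Sk_2.
\]
The gaps between squares and the lengths of epochs tend to infinity. We can therefore fix $t_0$ so that $(\lambda+1)k_1+Sk_2\le\lambda+1+2S+\delta_0(t-t')/4$ whenever $t'\ge t_0$. Unrolling the recursion for $Q_s$ from slot $\tau$, and using $Q_s[\tau]\le V$, we obtain
\[
Q_s[t]\le Z[t]+\lambda+1+2S+\Big(V-\frac{\delta_0}4(t-\tau)^+\Big)^+.
\]
This also holds for $t<\tau$, where $Q_s[t]\le V$. The expectation of the last term tends to zero by dominated convergence.

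Combining this with (\ref{eq:Z}) and the bound on the relay buffers gives $\bar B+\bar M\le C_1/\delta_0+\lambda+1+6S$. Since $S\ge1/\delta_0$ and $\delta_0\ge\epsilon/(2c_1\mu)$, the stated bound follows. Lemma \ref{lem:dual}(c) gives throughput optimality. \hfill$\IEEEQED$

\subsection{Proof of Theorem \ref{thm:lower}}

Constants in this proof may depend on $\pi$. Take $\varphi,\psi$ from Lemma \ref{lem:dual}, and let $W(f)=\max\{\varphi(h),\psi(g)\}$. If relay $n$ operates below full power, a small change in $g_n$ need not affect the rate. Steps 1--3 therefore find first-hop states for which every efficient pairing uses all $N$ relays at full power. Step 4 bounds the probability of an efficient pairing, and Step 5 counts packets.

The set of plans is tight and weakly closed. The function $r(h,g')\le N|h|$ is continuous and uniformly integrable over this set. Hence an optimal plan $\gamma$ exists, and for it (\ref{eq:weak}) holds with equality throughout. Consequently, for $\gamma$-almost every $(f,f')$,
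\begin{equation}
\label{eq:cs1}
\psi(g)\le\varphi(h)\le r(h,g'),\qquad \varphi(h')\le\psi(g').
\end{equation}
Also $\gamma_1+\gamma_2=\pi$ on $\{W>0\}$. It follows that
\begin{equation}
\label{eq:cs2}
\gamma_1=\pi\ \text{ on }\{\varphi(h)>\psi(g)\},\qquad \gamma_2=\pi\ \text{ on }\{\psi(g)>\varphi(h)\}.
\end{equation}

\emph{Step 1: $\varphi>0$ on $(0,\infty)^N$.} Suppose that $\varphi(h^0)=0$ for some $h^0\in(0,\infty)^N$. Then $\varphi(h)=0$ for all $h\le h^0$. Using only the relay with the largest $g_n$, we also get $\psi(g)\ge r(h^0,g)\ge c\min\{|g|^2,1\}$ for some $c>0$.

By (\ref{eq:cs2}), the set $\{f':h'\le h^0,\ 0<|g'|\le x\}$ has $\gamma_2$-mass $\PP(H\le h^0)\PP(|G|\le x)$. By (\ref{eq:cs1}) and (\ref{eq:rbounds}), almost every $f$ paired with this set satisfies $0<\psi(g)\le\varphi(h)\le Nx^2$. For small $x$ this forces $|g|\le Cx$, with a constant $C>1$. Since $\gamma_1\le\pi$ and the hops are independent,
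\[
\PP(H\le h^0)\,\PP(|G|\le x)\le\PP\big(0<\varphi(H)\le Nx^2\big)\,\PP(|G|\le Cx).
\]
Thus $\PP(|G|\le x)/\PP(|G|\le Cx)\to0$ as $x\to0$. Then $\PP(|G|\le C^{-j})$ decays faster than every geometric sequence. This contradicts regularity, which bounds $\PP(|G|\le x)$ below by a positive multiple of $x^{N(\kappa+1)}$ for $x\le1$.

\emph{Step 2: $\varphi(h)<\CC(|h|^2)$ for $h\ne0$.} The weak inequality follows from (\ref{eq:rbounds}) and (\ref{eq:dual}). Suppose that equality holds at some $h\ne0$. A maximizing sequence $g^k$ in (\ref{eq:dual}) must then have $\psi(g^k)\to0$ and $|g^k|\to\infty$. Along a subsequence one coordinate, say the first, tends to infinity. By monotonicity, $\psi$ vanishes on the whole first axis. Letting $g$ tend to infinity along this axis in (\ref{eq:dual}) gives $\varphi(h)\ge\CC(h_1^2)$ for every $h$.

Write $h_-=(h_2,\dots,h_N)$. By the Cauchy--Schwarz inequality,
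\[
\frac{\ip ha^2}{1+|a|^2}\le\frac{h_1^2a_1^2}{1+a_1^2}+|h_-|^2.
\]
So the inequality $r(h,g')\ge\CC(h_1^2)$, which holds $\gamma$-almost everywhere, implies $h_1^2\le(1+(g_1')^2)|h_-|^2$. By (\ref{eq:cs2}), $\gamma_1=\pi$ on the set $\{h_1\ge1,\ |h_-|\le x,\ \psi(g)<\CC(1)\}$. Since $\gamma_2\le\pi$, we get
\[
\PP(H_1\ge1,\ |H_-|\le x)\,\PP\big(\psi(G)<\CC(1)\big)\le\PP(1+G_1^2\ge x^{-2}).
\]
As $x\to0$, regularity bounds the left side below by a positive multiple of a power of $x$. The right side decays faster than every power, because $G$ has all moments. This is a contradiction.

\emph{Step 3: a region of full power.} Let $\mathcal H=\{h\ge0:|h|\le1\}$. By Step 2, the minimum $\zeta$ of $\CC(1)-\varphi(h)$ over $h\ge0$ with $|h|=1$ is positive. Define
\[
\chi(h)=\CC(|h|^2)-\zeta\Big(\prod_nh_n\Big)^{1/N}.
\]
The function $\chi-\varphi$ is nonnegative on the boundary of $\mathcal H$. It is negative at $(x,\dots,x)$ for small $x>0$. So it attains its minimum over $\mathcal H$ at an interior point $h^*$, and
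\begin{equation}
\label{eq:touch}
\varphi(h')-\varphi(h^*)\le\chi(h')-\chi(h^*)\quad(h'\in\mathcal H),\qquad
\frac{\partial\chi}{\partial h_n}(h^*)<\frac{h_n^*}{1+|h^*|^2}\quad\text{for all }n.
\end{equation}

We can write $2r_0=\ln(1+|a|^2+\ip ha^2)-\ln(1+|a|^2)$. For $h\in\mathcal H$, both arguments of the logarithms are at least $1+|g|^2/2$, and their first two derivatives in $h$ are $O(|g|^2)$. So the Hessian of $r_0(\cdot,g)$ on $\mathcal H$ has norm at most $2K_1$, with $K_1$ independent of $g$.

Put $s(h,g)=\varphi(h)+\psi(g)-r(h,g)\ge0$. Let $\tilde g$ be any maximizer in (\ref{eq:r}), and let $P=\nabla_hr_0(h,\tilde g)\in[0,1]^N$. From $\varphi(h')\ge r_0(h',\tilde g)-\psi(g)$ we obtain
\begin{equation}
\label{eq:sub}
\varphi(h')\ge\varphi(h)-s(h,g)+\ip P{h'-h}-K_1|h'-h|^2\qquad(h,h'\in\mathcal H).
\end{equation}

We claim that there are $s_0>0$ and a closed ball $U$ about $h^*$, contained in the interior of $\mathcal H$, such that
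\begin{equation}
\label{eq:full}
h\in U,\quad g\in(0,\infty)^N,\quad s(h,g)\le s_0\qquad\Longrightarrow\qquad\tilde g=g.
\end{equation}
If not, there is a sequence of such points $(h,g)$ with $h\to h^*$, $s(h,g)\to0$, and $\tilde g_n<g_n$ for a fixed $n$. Optimality of $\tilde g$ gives $\partial r_0/\partial g_n\le0$ at $(h,\tilde g)$. There $\beta>0$, because $r(h,g)>0$. By (\ref{eq:partials}), $b_n\ge h_n$, and therefore
\[
P_n\ge\frac{h_n}{1+\ip hb}\ge\frac{h_n}{1+|h|^2}.
\]
Pass to a subsequence along which $P\to P^*$. The limit of (\ref{eq:sub}) and the first part of (\ref{eq:touch}) force $P^*=\nabla\chi(h^*)$. This contradicts the second part of (\ref{eq:touch}), and (\ref{eq:full}) is proved.

\emph{Step 4: efficient second hops are rare.} On $\mathcal H$, the function $\varphi(h)+K_1|h|^2$ is a supremum of convex functions and is thus convex. Alexandrov's theorem states that a convex function has a second-order Taylor expansion at Lebesgue-almost every interior point of its domain \cite[Sec.~6.4]{EG92}. Since $\varphi$ is bounded on $\mathcal H$, there are a constant $K_2$ and a Borel set $U'\subset U$ of positive measure such that
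\begin{equation}
\label{eq:super}
\varphi(h')\le\varphi(h)+\ip{\nabla\varphi(h)}{h'-h}+K_2|h'-h|^2\qquad(h\in U',\ h'\in\mathcal H).
\end{equation}
Put
\[
\varphi_0=\min_U\varphi,\qquad p_0=\PP\big(H\in U',\ \psi(G)\le\varphi_0/2\big).
\]
Both are positive, by Step 1 and regularity. Choose a compact set $\mathcal G\subset(0,\infty)^N$ with $\PP(G\notin\mathcal G)\le p_0/4$. For a packet $(h,\rho)$ define
\[
E_\eta(h,\rho)=\{g\in\mathcal G:\ \rho\le r(h,g),\ \ \varphi(h)+\psi(g)-\rho\le\eta\}.
\]
We claim that there are $\eta_0\in(0,\varphi_0/2]$ and $C_2$ such that
\begin{equation}
\label{eq:vol}
\PP\big(G\in E_\eta(h,\rho)\big)\le C_2\,\eta^{(N+1)/2}\qquad(h\in U',\ \rho\ge0,\ 0<\eta\le\eta_0).
\end{equation}

Take $\eta_0\le s_0$ so small that the $\sqrt{\eta_0}$-neighborhood of $U$ lies in $\mathcal H$. If $g\in E_\eta(h,\rho)$, then $s(h,g)\le\eta$, so $\tilde g=g$ by (\ref{eq:full}). Compare (\ref{eq:sub}) with (\ref{eq:super}), taking $h'-h$ of length $\sqrt\eta$ in the direction of $P-\nabla\varphi(h)$. Together with the definition of $E_\eta$, this gives
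\begin{equation}
\label{eq:slab}
|\nabla_hr_0(h,g)-\nabla\varphi(h)|\le(1+K_1+K_2)\sqrt\eta,\qquad \rho\le r_0(h,g)\le\rho+\eta.
\end{equation}

Two nondegeneracy properties hold at all $h,g\in(0,\infty)^N$. First, (\ref{eq:partials}) gives $\ip g{\nabla_gr_0}=\beta^2/(1+\ip hb)>0$, so some $\partial r_0/\partial g_n$ is positive. Second, the map $g\mapsto\nabla_hr_0(h,g)$ has a nonsingular Jacobian. To see this, note that up to invertible diagonal scalings it is the composition
\[
a\mapsto b=\beta a,\qquad b\mapsto y,\quad y_n=\frac{b_n(1+h_nb_n)}{1+\ip hb}.
\]
The first map has Jacobian determinant $\beta^{N-1}(\beta+\ip a{\nabla_a\beta})=2\beta^N/(1+|a|^2)>0$. The second has Jacobian $[\mathrm{diag}(1+2h_nb_n)-yh^{\mathsf T}]/(1+\ip hb)$. Its determinant is a positive multiple of
\[
1-\sum_n\frac{h_ny_n}{1+2h_nb_n}\ge1-\frac{\ip hb}{1+\ip hb}>0.
\]

By compactness, $U\times\mathcal G$ is covered by finitely many boxes, each with two properties. The Jacobian of $g\mapsto\nabla_hr_0$ differs from a fixed invertible matrix by at most half the least singular value of that matrix. One fixed derivative $\partial r_0/\partial g_n$ is bounded below by a positive constant.

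For fixed $h$, the first property makes $g\mapsto\nabla_hr_0(h,g)$ bi-Lipschitz in the box, with constants independent of $h$. By (\ref{eq:slab}), the part of $E_\eta(h,\rho)$ in the box has diameter $O(\sqrt\eta)$. By the second property and (\ref{eq:slab}), it meets each line parallel to the $n$th axis in a set of length $O(\eta)$. Fubini's theorem bounds its volume by $O(\eta^{(N-1)/2}\eta)$. The density of $G$ is bounded on $\mathcal G$, and (\ref{eq:vol}) follows.

\emph{Step 5: counting.} Fix a stabilizing policy with $\epsilon=r^*(\pi)-\lambda\ge0$, a horizon $T$, and $\eta\in(0,\eta_0]$. Call a packet \emph{delivered} if it is forwarded by slot $T$. Let $\mathcal L_T$ be $\sum_{t\le T}W(F[t])$ minus the data in the delivered packets. By (\ref{eq:dual}),
\[
\E\mathcal L_T=\epsilon T+\E B[T+1].
\]
The quantity $\mathcal L_T$ is the sum of the following nonnegative terms:
\begin{enumerate}
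\item $W(F[t])$, for each slot not used by a delivered packet;
\item $W(F[t])-\varphi(H[t])$, for each slot that is the first hop of a delivered packet;
\item $W(F[t])-\psi(G[t])$, for each slot that is the second hop of a delivered packet;
\item the \emph{deficit} $\varphi(h)+\psi(g)-\rho$, for each delivered packet $(h,\rho)$ forwarded under gains $g$.
\end{enumerate}

Call a slot \emph{favorable} if $H[t]\in U'$ and $\psi(G[t])\le\varphi_0/2$. The expected number of favorable slots is $p_0T$. A favorable slot that is not the first hop of a delivered packet contributes at least $\varphi_0/2\ge\eta$ to $\mathcal L_T$. So all but at most $\mathcal L_T/\eta$ favorable slots create a delivered packet with deficit at most $\eta$. Each such packet has $h\in U'$ and $\rho\ge\varphi_0-\eta\ge\varphi_0/2$. It is forwarded in a slot $t$ of its own, in which $G[t]\notin\mathcal G$ or $G[t]\in E_\eta(h,\rho)$.

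Let $M'[t]$ count the packets stored at the start of slot $t$ that have $h\in U'$ and $\rho\ge\varphi_0/2$. By causality, $G[t]$ is independent of the stored packets. A union bound and (\ref{eq:vol}) give
\[
p_0T\le\frac{\epsilon T+\E B[T+1]}{\eta}+\frac{p_0T}4+C_2\,\eta^{(N+1)/2}\sum_{t=1}^T\E M'[t].
\]
Since $\bar B<\infty$, the means $\E B[T+1]$ are bounded along a subsequence. For every $\eta\in(0,\eta_0]$ with $\eta\ge4\epsilon/p_0$, it follows that
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E M'[t]\ge\frac{p_0}{2C_2}\,\eta^{-(N+1)/2}.
\]
We have $M[t]\ge M'[t]$ and $B[t]\ge\varphi_0M'[t]/2$. If $0<\epsilon\le\epsilon_0:=p_0\eta_0/4$, the choice $\eta=4\epsilon/p_0$ proves the stated bound. If $\epsilon=0$, letting $\eta\to0$ gives $\bar M=\infty$, so the policy cannot be stabilizing. Theorem \ref{thm:upper} and Lemma \ref{lem:dual}(c) now identify the stability region. \hfill$\IEEEQED$

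\end{document}
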